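# Group Model Selection Using Marginal Tests: When Can the Self-Noise Floor Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajwa and Mixon showed that thresholding of marginal correlations finds the groups of predictors whose contributions exceed a *self-noise floor*. This paper asks whether a better design matrix, or a better use of the marginal correlations, can remove that floor. We consider noiseless linear models with $n$ samples and $m$ orthonormal groups of $r\ge2$ predictors. At most $k$ groups of arbitrary coefficients, with total norm at most one, are placed at random. Each group is judged by an arbitrary test that sees only its own $r$ marginal correlations and has false-positive rate $\alpha\in[m^{-2},m^{-1/2}]$. For $8\log^3m\le k\le n/r$ and $m\ge200rn$, we prove that the floor can be removed if and only if $n\gtrsim rk\alpha^{-1/r}$, with absolute implied constants. For fixed $r$, the best possible floor jumps at this transition from zero to $\Theta(\sqrt{\log m/n})$. A rotated Bloom filter attains the transition. The main contribution is the lower bound, which holds for every design and every such test.

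## I. Introduction

### A. Motivation and Background

Many high-dimensional regression problems have predictors that come in groups, of which only a few affect the response. In the absence of modeling error, the response is

$$y=\sum_{i\in\mathcal K}X_i\beta_i^0\in\mathbb R^n,$$

where $X_1,\dots,X_m$ are the $n\times r$ blocks of the design matrix $X$ and the true model $\mathcal K$ has at most $k$ elements. Group model selection asks for $\mathcal K$.

One inexpensive approach starts from the marginal correlations $f_i:=X_i^Ty$. Bajwa and Mixon [1] analyzed Group Thresholding (GroTh), which keeps the $k$ groups with the largest $\|f_i\|_2$. Suppose that $X$ has their group coherence property, $2rk\le n$, and the coefficients are placed at random. Then, with high probability, GroTh finds every group with

$$\|\beta_i^0\|_2\gtrsim\mu_X^g\,\|\beta^0\|_2\sqrt{\log m},$$

where $\mu_X^g$ is the worst-case group coherence. They call the right-hand side the self-noise floor and interpret it as a possible cost of relying on marginal correlations.

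This is a guarantee for one statistic on one class of designs. But $f_i$ is a vector, and its norm is only one of many things that can be computed from it. It is therefore natural to ask whether the cost is unavoidable.

### B. Marginal Tests and Our Contributions

A *marginal test* decides on group $i$ by applying an arbitrary function to $f_i$. The function may depend on $i$, $k$ and the entire design. Our contributions are the following, under the assumptions listed in the abstract.

1. If $n\le c_0rk\alpha^{-1/r}$, every marginal test on every design has a floor of order at least $\sqrt{\log m/(rn)}$. The bound rises to $\sqrt{\log m/n}$ when $n\le c_0rk\alpha^{-(1-\eta)/r}$ for a fixed $\eta>0$. Thresholding $\|f_i\|_2$ on a suitable design attains the latter order.
2. If $n\ge2rk\alpha^{-1/r}$, some design and test have no floor at all.
3. When $r$ is at most a small multiple of $\log(1/\alpha)$, removing the floor requires *large* coherence: $(\mu_X^g)^2\gtrsim rk\alpha^{-1/r}/n$. This is tight up to a factor of $\log m$.

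The lower bound does not cover procedures that compare different groups with one another. In particular, it applies to GroTh with a preset threshold, but we do not claim it for the sorted version.

### C. Relationship to Previous Work

The closest works are [1] and its sequel [2], whose marginal subspace detector is a marginal test in our sense. Both give sufficient conditions for success. Calderbank, Thompson and Xie [3] study the limits of group coherence. The block Welch bound recalled there shows that the floor guaranteed in [1] is at best of order $\sqrt{r\log m/n}$ when $rm\ge2n$. That limits the guarantee, but not the procedures. The analyses of correlation-based selection in [4], [5] concern random designs. We know of no earlier lower bound on the floor that holds for all designs and all marginal tests.

Our floor-free design adapts the Bloom filter [6], and zero measurements were used for sparse recovery in [7]. The form of the transition is familiar from Boolean problems, such as set membership with few bit probes [8]. For group testing with at most $r$ tests per item and error probability $\varepsilon$, Gandikota et al. [9] prove that $rk(m/k)^{(1-5\varepsilon)/r}$ tests are necessary and that about $erk(m/\varepsilon)^{1/r}$ suffice. These Boolean lower bounds count bits, which cannot be done with noiseless real measurements. Lower bounds for approximate sparse recovery [10] use signals with a noisy tail, whereas our signals are exactly sparse.

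The proof borrows two ideas. Lemma 2 adapts volume-rescaled sampling [11] and its Poisson version [12]. The pruning in Lemmas 3 and 4 draws on the sparsity of minimizers in sparse Bayesian learning [13] and on second-order conditions for concave penalties [14].

### D. Mathematical Convention

We write $[\![m]\!]:=\{1,\dots,m\}$, and logarithms are natural. The symbols $c_0,c_1,\dots$ are fixed positive absolute constants, while $C$ is an absolute constant that may change at each appearance. For matrices, $\|\cdot\|_2$ is the spectral norm, $\preceq$ is the semidefinite order, and $S^+$ is the pseudoinverse. The $i$-th *smallest* eigenvalue of $S$ is $\lambda_i(S)$.

### E. Organization

Section II formulates the problem and states the results. Section III proves the lower bound, and Section IV constructs the matching designs. Section V concludes. The Appendix states three published tools.

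## II. The Self-Noise Floor of Marginal Tests

### A. Problem Formulation

As in [1], a design consists of blocks with $X_i^TX_i=I$, and

$$\mu_X^g:=\max_{i\ne j}\|X_i^TX_j\|_2,\qquad \nu_X^g:=\frac1{m-1}\max_i\Big\|\sum_{j\ne i}X_i^TX_j\Big\|_2 .$$

The group coherence property asks that $\mu_X^g\le c_\mu/\sqrt{\log m}$ and $\nu_X^g\le c_\nu\mu_X^g\sqrt{r\log m/n}$.

We use the probability model from the proofs in [1]. Fix $k<m$ and $z=(z_1,\dots,z_k)\in(\mathbb R^r)^k$. Let $(\pi_1,\dots,\pi_m)$ be a uniformly random permutation of $[\![m]\!]$, and set

$$y=\sum_{j=1}^kX_{\pi_j}z_j. \tag{1}$$

We allow some $z_j$ to vanish, so $k$ is an upper bound on the model order. The index $\pi_{k+1}$ represents a random inactive group.

**Definition 1 (Marginal Test).** A marginal test is a family of Borel maps $\phi_i:\mathbb R^r\to\{0,1\}$. Its output is $\widehat{\mathcal K}:=\{i:\phi_i(X_i^Ty)=1\}$. It has *level* $\alpha\in(0,1)$ and *floor* $\epsilon\ge0$ if, for every $z$ with $\|z\|_2\le1$,

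$$\Pr(\pi_{k+1}\in\widehat{\mathcal K})\le\alpha,\qquad\text{and}\qquad\Pr(\pi_j\in\widehat{\mathcal K})\ge\tfrac12\ \text{ whenever }\|z_j\|_2>\epsilon .$$

At level $\alpha$, the expected number of false discoveries is at most $\alpha m$. Under the hypotheses of Theorem 1 of [1], the two lemmas of that paper show that comparing $\|f_i\|_2$ with a preset threshold gives level $O(1/m)$ and floor $O(\mu_X^g\sqrt{\log m})$.

### B. Main Result and Discussion

**Theorem 1 (Lower Bound).** *Let $\log^3(1/\alpha)\le k\le n\le m/200$. Let $X$ be any design, and define*

$$\rho:=\min\Big\{1,\ \frac{rk}{n(\mu_X^g)^2}\Big\}.$$

*If $\alpha\le(c_0\rho)^r$, then every marginal test with level $\alpha$ and floor $\epsilon$ satisfies*

$$\epsilon^2\ge\frac{c_1}{n}\Big(\log\frac1\alpha-(r-1)\log\frac1\rho\Big). \tag{2}$$

Since $\mu_X^g\le1$, we have $\rho\ge rk/n$ whenever $rk\le n$. So the theorem also gives a bound that does not depend on the design. Two constructions complement it.

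**Theorem 2 (No Floor).** *Let $r\ge2$, and let $b,d\ge1$ be integers with $rbd\le n$. There are a design and a marginal test such that, for every $z$,*

$$\Pr(\pi_{k+1}\in\widehat{\mathcal K})\le\Big(\frac kb\Big)^r,\qquad \Pr(\pi_j\notin\widehat{\mathcal K})\le\frac{rk(r+d-1)}{m-k+1}\ \text{ whenever } z_j\ne0 .$$

*If $m\ge200n$, the design can also be taken to satisfy $\mu_X^g\le\sqrt{6\log m/d}$ and $\nu_X^g\le\mu_X^g\sqrt{r\log m/n}$.*

**Theorem 3 (Norm Thresholding).** *Let $r\le2\log m$ and $r\le n\le m$. On some design, the test $\|f_i\|_2>c_2\sqrt{\log m/n}$ has level $m^{-2}$ and floor $2c_2\sqrt{\log m/n}$.*

**Corollary 1 (The Transition).** *Let $r\ge2$, $8\log^3m\le k\le n/r$, $m\ge200rn$ and $m^{-2}\le\alpha\le m^{-1/2}$. Let $\epsilon_*$ be the infimum of the floors at level $\alpha$, over all designs and marginal tests.*

(i) *If $n\ge2rk\alpha^{-1/r}$, then $\epsilon_*=0$.*

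(ii) *If $n\le c_0rk\alpha^{-(1-\eta)/r}$ for some $\eta\in[0,1]$, then*

$$\frac{c_1}2\max\Big\{\eta,\frac1r\Big\}\frac{\log m}n\le\epsilon_*^2\le4c_2^2\,\frac{\log m}n .$$

We draw three conclusions. First, the case $\eta=0$ locates the transition up to an absolute constant, uniformly in $r$. For fixed $r$, the best floor is either zero or of order $\sqrt{\log m/n}$, outside a constant-factor window of sample sizes. Below that window, no function of $f_i$ improves on its Euclidean norm by more than a constant, once the design is optimized.

Second, the corollary measures the room left by the benchmark $\sqrt{r\log m/n}$ from [1], [3]. For fixed $\eta>0$, the benchmark can be lowered by a factor of order $\sqrt r$ and no more. Above the transition the floor disappears. For example, take $r\ge2\log_2m$, $b=2k$ and $d=1$ in Theorem 2. Then $n=2rk$ samples give $\widehat{\mathcal K}=\mathcal K$, at any dynamic range, except with probability $1/m+r^2k^2/(m-k+1)$.

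Third, small coherence obstructs removal of the floor. In the setting of the corollary with $\alpha\le c_0^r$, Theorem 1 shows that a floor-free design must have

$$(\mu_X^g)^2>c_0\,rk\alpha^{-1/r}/n .$$

In case (i), Theorem 2 with $b=\lceil k\alpha^{-1/r}\rceil$ and $d=\lfloor n/(rb)\rfloor$ matches this up to $O(\log m)$. In particular, $O(\log^2m)$ times as many samples suffice for a floor-free design that has the group coherence property.

## III. Proof of the Main Result

We place a prior on the coefficients and compare the laws of $f_i$ when group $i$ is active and inactive. The plan is to imitate the contribution of group $i$ by activating at most $r$ other groups, at a cost of about $\rho$ in probability for each. The matrices $X_i^TX_j$ can have any ranks and scales, and a test can exploit any difference in shape between the two laws. We therefore use a prior with many scales and compare densities pointwise.

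Fix $\rho\in(0,1]$ and $1\le a\le\rho^{-1/10}$. Define

$$\delta:=\frac{k}{10^4m},\qquad \gamma_0:=\frac1{a\rho},\qquad \mathcal D:=\{2^\ell\gamma_0:\ell\in\mathbb Z\},$$

$$\omega(t):=\min\{t,1/t\}^{1/10},\qquad w(\gamma):=\omega(\gamma)e^{-\rho\gamma}+\mathbf 1\{\gamma=\gamma_0\}.$$

Since $\gamma_0\ge\rho^{-9/10}\ge1$, we have for every $T>0$

$$\sum_{\gamma\in\mathcal D}\omega(\gamma/T)\le30,\qquad\sum_{\gamma\in\mathcal D}\gamma w(\gamma)\le\gamma_0+\sum_{\gamma\in\mathcal D}\gamma^{9/10}e^{-\rho\gamma}\le C\gamma_0. \tag{3}$$

Let $\mathcal J$ be a set of $m-1$ indices. Let $\Xi$ be a Poisson process on $\mathcal J\times\mathcal D$ with mean $\delta w(\gamma)$ at $(j,\gamma)$, and put $\Gamma_j:=\sum_\gamma\gamma\,\Xi(j,\gamma)$. Given $\Xi$, the prior draws independent blocks $\beta_j\sim N(0,\Gamma_jI_r)$. By Markov's inequality, each of the following has probability at least $0.99$:

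$$|\Xi|\le k/2,\qquad\sum_j\Gamma_j\le Ck\gamma_0,\qquad\max_j\Gamma_j\le\rho^{-1}\log(1+k). \tag{4}$$

For the last bound, use $\mathbb E\sum_j(e^{\rho\Gamma_j}-1)\le m(e^{32\delta}-1)\le k/100$.

Next, fix $r\times r$ matrices $B_j$ for $j\in\mathcal J$. Put $A_j:=B_jB_j^T$ and $G:=\sum_jA_j$, and assume

$$A_j\preceq I,\qquad G\succ0,\qquad\operatorname{tr}G^{-1}\le\frac{200\,rk}{\rho m}. \tag{5}$$

Given $\Xi$, the vector $f:=\sum_jB_j\beta_j$ is centered Gaussian with covariance $S_\Xi:=\sum_j\Gamma_jA_j$. Finally, define

$$\tau_j:=\operatorname{tr}(G^{-1}A_j),\qquad q_j:=\max\{\tau_j,\delta\},\qquad T_j:=\frac{\delta}{\rho q_j}.$$

Note that $\sum_j\tau_j=r$, $T_j\le1/\rho$ and $\rho\tau_jT_j\le\delta$.

### A. Lemmata

The first lemma will supply (5) for most groups of any design.

**Lemma 1.** *If $m\ge200n$, then for at least $0.99m$ indices $i$, the matrix $\sum_{j\ne i}X_i^TX_jX_j^TX_i$ has an inverse of trace at most $200n/m$.*

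*Proof.* Let $\Sigma:=\sum_jX_jX_j^T$ and $H_i:=X_i^T\Sigma X_i$. The columns of $X_i$ are orthonormal and lie in the range of $\Sigma$, so $H_i^{-1}\preceq X_i^T\Sigma^+X_i$. Hence $\sum_i\operatorname{tr}H_i^{-1}\le\operatorname{rank}\Sigma\le n$. At least $0.99m$ indices therefore have $\operatorname{tr}H_i^{-1}\le100n/m\le1/2$. For these, the matrix in the statement is $H_i-I\succeq H_i/2$. ∎

The second lemma produces a short list of candidate groups that fill the directions missed by $\Xi$.

**Lemma 2.** *There is a random list $j_1,\dots,j_N\in\mathcal J$, independent of $\Xi$, with the following properties.*

(a) *For every $s$ and $(i_1,\dots,i_s)\in\mathcal J^s$, the expected number of ordered $s$-tuples of distinct positions in the list that carry $i_1,\dots,i_s$ is at most $2^s\tau_{i_1}\cdots\tau_{i_s}$.*

(b) $\mathbb E\operatorname{tr}\big[(aS_\Xi+\sum_{\ell=1}^NT_{j_\ell}A_{j_\ell})^{-1}\big]\le Cr$.

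*Proof.* Let $\Lambda$ be the measure on $\mathcal J\times\mathbb R^r$ that gives weight $q_j$ to $j$ and a standard Gaussian law to the mark $\xi$. Attach to $(j,\xi)$ the vector $v:=\sqrt{T_j}B_j\xi$. Then

$$H:=\int vv^Td\Lambda=(\delta/\rho)G,\qquad\operatorname{tr}H^{-1}\le Cr .$$

Put $\tilde v:=H^{-1/2}v$. Integrating the Gram determinant of $\tilde v_1,\dots,\tilde v_{s+1}$ over the last point gives $r-s$ times that of $\tilde v_1,\dots,\tilde v_s$. Thus $\det[\tilde v_1,\dots,\tilde v_r]^2/r!$ is a probability density with respect to $\Lambda^r$. Let $\mathcal V$ be an $r$-tuple with this density, and let $\mathcal P$ be an independent Poisson process of intensity $\Lambda$.

Write $M(\cdot)$ for the sum of $vv^T$ over a configuration. The Cauchy–Binet formula and Proposition 1 give, for $g\ge0$,

$$\mathbb E[\det M(\mathcal P)\,g(\mathcal P)]=\det H\cdot\mathbb E\,g(\mathcal P+\mathcal V). \tag{6}$$

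In particular, $\mathbb E\det M(\mathcal P)=\det H$. The same identity for compressions to hyperplanes gives $\mathbb E\operatorname{adj}M(\mathcal P)=\operatorname{adj}H$. Now take $g=x^TM^{-1}x$ in (6), with $g=0$ when $M$ is singular. This yields

$$\mathbb E\,M(\mathcal P+\mathcal V)^{-1}\preceq H^{-1}.$$

Condition on the indices of all the points, and let $S_1$ be the sum of $T_jA_j$ over them. The marks in $\mathcal P$ are standard Gaussian. Given everything else, a mark in $\mathcal V$ has the Gaussian law reweighted by the square of a linear form, so its second-moment matrix is at most $3I$. The conditional mean of $M(\mathcal P+\mathcal V)$ is therefore at most $3S_1$. Convexity of the matrix inverse gives $\mathbb ES_1^{-1}\preceq3H^{-1}$.

The points of $\mathcal P$ with $\tau_j\le\delta$ have intensity $\delta$ and $T_j=a\gamma_0$. We may thus realize their indices by thinning the points $(j,\gamma_0)$ of $\Xi$. They then contribute at most $aS_\Xi$ to $S_1$. Let the list consist of the indices of $\mathcal V$ and of the remaining points of $\mathcal P$. This proves (b).

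For (a), the remaining points of $\mathcal P$ have intensity at most $\tau_j$. The ordered $s$-tuples of $\mathcal V$ have intensity equal to their Gram determinant, which is at most $\prod_\ell\|\tilde v_\ell\|_2^2$. Integrating out a mark gives $q_jT_j\operatorname{tr}(H^{-1}A_j)=\tau_j$. Finally, there are $2^s$ ways to divide a tuple between the two sources. ∎

The third lemma prunes such a list while controlling the determinant of the resulting covariance.

**Lemma 3.** *Let $S_0,D_1,\dots,D_N\succeq0$ be $r\times r$ matrices, let $\theta_\ell\ge1$, and write $S_t:=S_0+\sum_\ell t_\ell D_\ell$ for $t\ge0$. Suppose that $u$ lies in the range of no singular $S_t$. Suppose also that, for some $t^0\ge0$ with $S_{t^0}\succ0$,*

$$r+u^TS_{t^0}^{-1}u+\sum_\ell\theta_\ell(1+t_\ell^0)\le L .$$

*Then there is $t\ge0$, with support $J$ of size $s\le r$, such that $S:=S_t\succ0$ and, with $d_\ell:=\|t_\ell D_\ell\|_2$,*

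(a) $u^TS^{-1}u+\sum_\ell\theta_\ell t_\ell\le2L$;

(b) $\det(I+S^{-1})\ge e^{-CL}\prod_{\ell\in J}\max\{1,1/d_\ell\}$;

(c) $\prod_{i\le s}\big(1+\lambda_i(WSW)\big)\le e^{CL}\prod_{\ell\in J}\max\{1,d_\ell\}$ *whenever* $0\prec W\preceq I$.

*Proof.* Minimize over $t\ge0$ the lower semicontinuous, coercive function

$$F(t):=\sup_x\,(2u^Tx-x^TS_tx)+\sum_\ell(\sqrt{t_\ell}+\theta_\ell t_\ell).$$

The supremum equals $u^TS_t^{-1}u$ if $S_t\succ0$ and is infinite otherwise. Since $F(t^0)\le2L$, a minimizer has $S\succ0$ and satisfies (a).

Put $x:=S^{-1}u$. Perturb $t_\ell$ to $t_\ell(1+\varepsilon\zeta_\ell)$ for $\ell\in J$, with $\zeta\in\mathbb R^J$ arbitrary. The first- and second-order conditions at $\varepsilon=0$ are

$$t_\ell\,x^TD_\ell x=\tfrac12\sqrt{t_\ell}+\theta_\ell t_\ell,\qquad 2\Big\|S^{-1/2}\sum_{\ell\in J}\zeta_\ell t_\ell D_\ell x\Big\|_2^2\ge\frac14\sum_{\ell\in J}\sqrt{t_\ell}\,\zeta_\ell^2 .$$

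Let $V$ have columns $v_\ell:=\sqrt8\,t_\ell^{3/4}D_\ell x$ for $\ell\in J$. The second condition says that $V^TS^{-1}V\succeq I_s$, so $s\le r$. The first gives

$$\|v_\ell\|_2^2\le\kappa_\ell d_\ell,\qquad\text{where }\ \kappa_\ell:=4+8\theta_\ell\sqrt{t_\ell}\ \text{ and }\ \sum_{\ell\in J}\kappa_\ell\le CL .$$

Since $(WV)^T(WSW)^{-1}(WV)\succeq I_s$, the Courant–Fischer theorem gives

$$\lambda_i(WSW)\le\lambda_i(V^TW^2V)\qquad(i\le s).$$

By Hadamard's inequality, the product in (c) is then at most $\det(I+V^TW^2V)\le\prod_{\ell\in J}(1+\kappa_\ell d_\ell)$. This proves (c).

Repeat the argument with $W=I$ and only the $s'$ columns that have $d_\ell<1$. It gives $\prod_{i\le s'}\lambda_i(S)\le\prod_{\ell\in J:\,d_\ell<1}\kappa_\ell d_\ell$, which proves (b). ∎

We can now compare the two laws. Call $\beta$ *admissible* if it has at most $k$ nonzero blocks and

$$\|\beta\|_2^2\le\mathcal E:=c_3rk\gamma_0,$$

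where $c_3$ is sufficiently large. Let $u\sim N(0,I_r)$ be independent of everything else.

**Lemma 4.** *Assume (5), $R\ge1$, $k\ge2r$ and $a^2R^2(r+\log k)\le3k$. If a Borel map $\psi:\mathbb R^r\to\{0,1\}$ has $\mathbb E\,\psi(f+Ru)\ge1/4$, then*

$$\mathbb E\big[\psi(f)\mathbf 1\{\beta\text{ admissible}\}\big]\ge\rho^r\min\big\{e^{-c_4R^2r},\ \rho^{-1/2}e^{-c_4aR^2r}\big\}. \tag{7}$$

*Proof.* **Step 1: A likely event.** Define

$$w^*(j,\gamma):=\min\{\delta w(\gamma),\ \tau_j\,\omega(\gamma/T_j)\}.$$

Flag each point $(j,\gamma)$ of $\Xi$ independently with probability $w^*(j,\gamma)/(\delta w(\gamma))$. The flagged points form a Poisson process of intensity $w^*$, independent of the unflagged ones. By (3), their number $U$ has mean at most $30r$.

Draw the list of Lemma 2, independently of $\Xi$, the flags, $\beta$ and $u$. Set

$$W:=(I+S_\Xi)^{-1/2},\qquad D_0:=aS_\Xi,\qquad\theta_0:=r,$$

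$$D_\ell:=T_{j_\ell}A_{j_\ell},\qquad\theta_\ell:=1+\rho\operatorname{tr}(WD_\ell W)\qquad(1\le\ell\le N).$$

Because $A_j\preceq I$ and $\gamma_0\ge1$, we have $W^2\preceq2\gamma_0(I+S_\Xi+\gamma_0A_j)^{-1}$. Lemma 2(a) and then Proposition 1 give

$$\mathbb E\sum_{\ell\ge1}\theta_\ell\le2r+2\delta\sum_j\mathbb E\operatorname{tr}(A_jW^2)\le2r+4\,\mathbb E\operatorname{tr}(S_\Xi W^2)\le6r .$$

Together with Lemma 2(b), this shows that with probability at least $0.99$,

$$U+N+\sum_{\ell\ge0}\theta_\ell+u^T\Big(\sum_{\ell\ge0}D_\ell\Big)^{-1}u+f^TS_\Xi^+f\le Cr. \tag{8}$$

For $\chi\in\{0,1\}$, $J\subset[\![N]\!]$ and $(\gamma_\ell)_{\ell\in J}\in\mathcal D^J$, put $Q:=\chi D_0+\sum_{\ell\in J}\gamma_\ell A_{j_\ell}$. Summing over all choices with $Q\succ0$, define

$$Z:=\sum\det(I+Q^{-1})^{1/2}\,e^{-u^TQ^{-1}u/2}\prod_{\ell\in J}\omega(\gamma_\ell/T_{j_\ell}).$$

Integration over $u$ cancels the determinant, so $\mathbb E_uZ\le2\cdot31^N$ by (3).

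Let $\Omega$ be the event that (4) and (8) hold, that $Z\le200\cdot31^N$, and that $u$ lies in the range of no singular nonnegative combination of $D_0,\dots,D_N$. The last condition holds almost surely, since there are finitely many such ranges. Hence $\Pr(\Omega)\ge0.95$. Steps 2 and 3 take place on $\Omega$.

**Step 2: Choosing the added groups.** Let $x:=(\sum_{\ell\ge0}D_\ell)^{-1}u$. Minimize $\sum_{\ell\ge0}\theta_\ell t_\ell$ subject to $t\ge0$ and $\sum_{\ell\ge0}t_\ell D_\ell x=u$. The all-ones vector is feasible, and there are $r$ equations. So there is an optimal $t^0$ with at most $r$ nonzero entries and cost at most $Cr$. In particular, $t_0^0\le C$. Moreover,

$$u^T\Big(\sum_{\ell\ge0}t^0_\ell D_\ell\Big)^{-1}u=u^Tx\le Cr .$$

Put $\chi:=\mathbf 1\{t_0^0>0\}$. Apply Lemma 3 with $S_0=\chi D_0$, with the matrices $D_\ell$ for which $\ell\ge1$ and $t^0_\ell>0$, and with $L=Cr$. We obtain $t$, $S$ and a set $J$ of size

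$$s\le r-\chi .$$

Increase each $t_\ell$, $\ell\in J$, by a factor less than two so that $\gamma_\ell:=t_\ell T_{j_\ell}\in\mathcal D$. Put $P:=\sum_{\ell\in J}\gamma_\ell A_{j_\ell}$ and $Q:=\chi D_0+P$. Then $S\preceq Q\preceq2S$ and $d_\ell\le\gamma_\ell$. Lemma 3(a) gives

$$u^TQ^{-1}u+\sum_{\ell\in J}\theta_\ell t_\ell\le Cr. \tag{9}$$

The term of $Z$ belonging to this choice is at most $e^{Cr}$. So (9) and Lemma 3(b) give

$$\prod_{\ell\in J}\min\{1,\gamma_\ell\}^2\,\omega(t_\ell)^{-4}\ge e^{-Cr}. \tag{10}$$

Bound the $s$ smallest eigenvalues of $WPW\preceq2WSW$ by Lemma 3(c). For the others, use $1+\lambda\le\rho^{-1}e^{\rho\lambda}$ and $\rho\operatorname{tr}(WPW)\le\sum_{\ell\in J}\theta_\ell t_\ell$. This gives

$$\frac{\det(S_\Xi+P)}{\det(I+S_\Xi)}\le\det(I+WPW)\le e^{Cr}\rho^{s-r}\prod_{\ell\in J}\max\{1,\gamma_\ell\}. \tag{11}$$

**Step 3: Comparing densities.** Let $\sigma$ consist of the points $(j_\ell,\gamma_\ell)$, $\ell\in J$. Put $S':=S_{\Xi+\sigma}=S_\Xi+P$ and $\tilde f:=f+Ru$. Since $Q\preceq a^\chi S'$, we have $S'\succ0$, and (8) and (9) give

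$$\tilde f^TS'^{-1}\tilde f\le Ca^\chi R^2r. \tag{12}$$

Let $g_1(\Xi,\cdot)$ be the density of $\tilde f$ given $\Xi$. It is at most $(2\pi)^{-r/2}\det(I+S_\Xi)^{-1/2}$ everywhere. For a configuration $\Xi'$, let $g_0(\Xi',v)$ be the $N(0,S_{\Xi'})$ density at $v$, multiplied by the conditional probability that $\beta$ is admissible given $\Xi=\Xi'$ and $f=v$. Set $g_0=0$ if $S_{\Xi'}$ is singular.

We claim that this conditional probability is at least $1/2$ at $(\Xi+\sigma,\tilde f)$. There are at most $k/2+r\le k$ nonzero blocks. Write $\Gamma_j'$ for the variances under $\Xi+\sigma$. The conditional law of $\beta$ is Gaussian, with block means $\Gamma_j'B_j^TS'^{-1}\tilde f$ and covariance at most the prior covariance. By (9), $\sum_{\ell\in J}\gamma_\ell\le Cr/\rho=Car\gamma_0$. So by (4) and (12), the conditional mean of $\|\beta\|_2^2$ is at most

$$r\sum_j\Gamma_j'+\big(\max_j\Gamma_j'\big)\,\tilde f^TS'^{-1}\tilde f\le Cr\gamma_0\big(k+a^2R^2(r+\log k)\big)\le\mathcal E/2 .$$

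Markov's inequality proves the claim. From (11) and (12) we now get

$$\frac{g_0(\Xi+\sigma,\tilde f)}{g_1(\Xi,\tilde f)}\ge e^{-Ca^\chi R^2r}\rho^{(r-s)/2}\prod_{\ell\in J}\max\{1,\gamma_\ell\}^{-1/2}. \tag{13}$$

Next we bound the cost of one added point. If $\tau_j>0$ and $\gamma=tT_j\in\mathcal D$, then

$$\frac{w^*(j,\gamma)}{\tau_j}\max\{1,\gamma\}^{-1/2}\ge\rho\,e^{-2t}\min\{1,\gamma\}^2\,\omega(t)^{-4}. \tag{14}$$

To check this, note that $\rho\gamma\le t$ and $\delta/\tau_j\ge\rho\gamma/t$.

- If the first term attains the minimum defining $w^*$, the left side is at least $\rho\,e^{-t}t^{-1}\min\{1,\gamma\}^2$.
- If the second does, the left side equals $\omega(t)\gamma^{-1/2}\min\{1,\gamma\}^{1/2}$, which is at least $\rho\,\omega(t)t^{-1/2}\min\{1,\gamma\}^2$.

Both $e^{-t}t^{-1}$ and $\omega(t)t^{-1/2}$ are at least $e^{-2t}\omega(t)^{-4}$, as one sees by treating $t\le1$ and $t\ge1$ separately. This proves (14).

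By Lemma 2(a), every listed index has $\tau_j>0$ almost surely. Combining (9), (10), (13) and (14), we obtain

$$\frac{g_0(\Xi+\sigma,\tilde f)}{g_1(\Xi,\tilde f)}\prod_{\ell\in J}\frac{w^*(j_\ell,\gamma_\ell)}{\tau_{j_\ell}}\ge e^{-Ca^\chi R^2r}\rho^{(r+s)/2}\ge p_*:=\min_{\chi\in\{0,1\}}\rho^{r-\chi/2}e^{-Ca^\chi R^2r}. \tag{15}$$

**Step 4: Averaging.** Sum the left side of (15) over all $J\subset[\![N]\!]$ with $|J|\le r$ and all $(\gamma_\ell)\in\mathcal D^J$. On $\Omega$, the sum is at least $p_*$. Multiply it by $\psi(\tilde f)\mathbf 1\{U\le Cr\}$ and take expectations, noting that $\mathbb E[\psi(\tilde f)\mathbf 1_\Omega]\ge1/5$.

Integration over $\tilde f$ cancels $g_1$, and Lemma 2(a) cancels the factors $\tau_j$. With $\Psi(\Xi'):=\int\psi(v)g_0(\Xi',v)\,dv$, we get

$$\frac{p_*}5\le\sum_{s\le r}\frac{2^s}{s!}\sum_{\sigma\in(\mathcal J\times\mathcal D)^s}\ \prod_{\ell\le s}w^*(\sigma_\ell)\ \mathbb E\big[\mathbf 1\{U\le Cr\}\Psi(\Xi+\sigma)\big].$$

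By Proposition 1 for the flagged process, the right side equals

$$\sum_{s\le r}2^s\,\mathbb E\Big[\binom Us\mathbf 1\{U-s\le Cr\}\Psi(\Xi)\Big]\le3^{(C+1)r}\,\mathbb E\Psi(\Xi).$$

Since $\mathbb E\Psi(\Xi)$ is at most the left side of (7), the lemma follows. ∎

### B. Proof of Theorem 1

We may assume $c_4\ge5$. Set $c_0:=e^{-2c_4}$ and

$$\Delta:=\log(1/\alpha)-r\log(1/\rho).$$

The hypotheses give $k\ge\log(1/\alpha)\ge\Delta\ge2c_4r$. Let $\mu^2:=rk/(n\rho)$, so that $\mu\ge\mu_X^g$. By Lemma 1, for at least $0.99m$ indices $i$, the matrices $B_j:=X_i^TX_j/\mu$, $j\ne i$, satisfy (5).

Suppose that $a$ and $R$ satisfy

$$1\le a\le\rho^{-1/10},\qquad R\ge1,\qquad aR^2r\le\log(1/\alpha),\qquad\epsilon^2\le\frac{aR^2r}{100c_3n}. \tag{16}$$

Then $a^2R^2(r+\log k)\le k^{2/3}(1+\log k)\le3k$, as Lemma 4 requires.

Draw $i$ uniformly from $[\![m]\!]$, and draw $(\beta_j)_{j\ne i}$ from the prior. Set either $\beta_i=0$ or $\beta_i=\mu Ru$, and use $\beta/\sqrt{\mathcal E}$ as the regression vector. The blocks $\beta_j$, $j\ne i$, are independent and identically distributed. Given $\beta_i$ and the other nonzero blocks listed in random order, their positions are therefore uniformly random distinct indices. So whenever $\beta$ is admissible, this is an instance of (1) with $\|z\|_2\le1$.

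Write $\psi_i(v):=\phi_i(\mu v/\sqrt{\mathcal E})$. The decision on group $i$ is $\psi_i(f)$ in the first case and $\psi_i(f+Ru)$ in the second.

In the second case,

$$\|\beta_i\|_2^2/\mathcal E=aR^2\|u\|_2^2/(c_3n).$$

The Chernoff bound gives $\Pr(\|u\|_2^2\le r/100)\le(e/100)^{r/2}<0.17$. Each of the events $\|u\|_2^2\le100r$, $|\Xi|\le k/2$ and $\sum_{j\ne i}\|\beta_j\|_2^2\le\mathcal E/2$ has probability at least $0.99$, provided $c_3$ is large. Also $aR^2r\le k\le n$. Hence, with probability at least $0.8$, $\beta$ is admissible and $\|\beta_i\|_2/\sqrt{\mathcal E}>\epsilon$.

By Definition 1, the average over $i$ of $\mathbb E\psi_i(f+Ru)$ is at least $0.4$. So at least $m/5$ indices have $\mathbb E\psi_i(f+Ru)\ge1/4$, and at least $m/6$ of these satisfy (5).

Apply Lemma 4 to those indices. In the first case, the level condition then shows that $\alpha$ is at least one sixth of the right side of (7). Equivalently,

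$$\Delta\le\log6+\max\big\{c_4R^2r,\ c_4aR^2r-\tfrac12\log(1/\rho)\big\}. \tag{17}$$

We now choose the parameters.

- If $\Delta\ge\log(1/\rho)$, take $a=1$ and $R^2=\Delta/(2c_4r)$.
- Otherwise, take $R=1$ and $a=\log(1/\rho)/(2c_4r)$. Then $1\le a\le\frac1{10}\log(1/\rho)\le\rho^{-1/10}$.

Either choice satisfies the first three conditions in (16). It also makes the right side of (17) at most $\log6+\Delta/2<\Delta$. So the last condition in (16) must fail:

$$\epsilon^2>\frac{\max\{\Delta,\log(1/\rho)\}}{200c_3c_4n}\ge\frac{\Delta+\log(1/\rho)}{400c_3c_4n}.$$

This is (2). ∎

## IV. Matching Designs

### A. Proof of Theorem 2

Choose $h_1,\dots,h_r:[\![m]\!]\to[\![b]\!]$ uniformly and independently. Say that $\pi_{k+1}$ is *covered* if, for each $\ell$, some $j\le k$ has $h_\ell(\pi_j)=h_\ell(\pi_{k+1})$. Averaged over the maps, this has probability at most $(k/b)^r$. Fix maps for which that bound holds.

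Let $E_i$ be the $rb\times r$ matrix whose $\ell$-th column is the coordinate vector indexed by $(\ell,h_\ell(i))$. Draw independent Haar orthogonal $r\times r$ matrices $O_i$, with rows $o_{i,\ell}$, and independent uniform unit vectors $x_i\in\mathbb R^d$. Define

$$X_i:=(E_iO_i)\otimes x_i,$$

padded with zero rows. Then $X_i^TX_j=\langle x_i,x_j\rangle O_i^TE_i^TE_jO_j$, so the blocks are orthonormal.

The test selects $i$ if *every coordinate of $O_if_i$ is nonzero*. These coordinates are

$$(O_if_i)_\ell=\sum_{j\le k:\ h_\ell(\pi_j)=h_\ell(i)}\langle x_i,x_{\pi_j}\rangle\langle o_{\pi_j,\ell},z_j\rangle .$$

Thus $\pi_{k+1}$ can be selected only if it is covered. This proves the first bound.

Since $r\ge2$, the vector $(o_{i,\ell},x_i)\in\mathbb R^{r+d}$ lies in any given hyperplane through the origin with probability zero. So almost surely, for each $\ell$, no such hyperplane contains $r+d$ of these vectors.

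Suppose that $z_1\ne0$, and condition on $\pi_2,\dots,\pi_k$. If $\pi_1=i$, then

$$(O_if_i)_\ell=\langle o_{i,\ell},z_1\rangle+\langle x_i,v_{\ell,h_\ell(i)}\rangle,\qquad v_{\ell,c}:=\sum_{2\le j\le k:\ h_\ell(\pi_j)=c}\langle o_{\pi_j,\ell},z_j\rangle x_{\pi_j}.$$

For each $\ell$, the vector $v_{\ell,c}$ takes at most $k$ values as $c$ varies. Each value makes the coordinate vanish for at most $r+d-1$ indices $i$. So at most $rk(r+d-1)$ of the $m-k+1$ possible values of $\pi_1$ are missed. By symmetry, this proves the second bound for every $j$.

For the coherences, we have $\mu_X^g\le\max_{i\ne j}|\langle x_i,x_j\rangle|$. The spherical cap bound $\Pr(|\langle x_i,x_j\rangle|>t)\le2e^{-dt^2/2}$ gives $\mu_X^g\le\sqrt{6\log m/d}$, except with probability $1/m$.

We treat $\nu_X^g$ by random signs, as in [3]. Multiplying the $x_j$ by independent signs changes neither their law nor $\mu_X^g$. Proposition 3 and a union bound give

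$$\nu_X^g\le\mu_X^g\sqrt{6\log m/(m-1)}\le\mu_X^g\sqrt{r\log m/n},$$

except with probability $2r/m^2$. Some realization therefore has all the stated properties. ∎

### B. Proof of Theorem 3

For bounded $m$, a large $c_2$ makes the claim vacuous, so assume that $m$ is large. Draw the $X_i$ independently and uniformly among matrices with orthonormal columns. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^r$ with $|\mathcal N|\le5^r\le m^4$.

Fix $i$ and $v,v'\in\mathcal N$. Given $X_i$, the variables $\xi_j:=\sqrt n\,v^TX_i^TX_jv'$, $j\ne i$, are independent and symmetric. Their even moments are at most those of a standard Gaussian, so $\mathbb E(e^{\xi_j^2/80})^{20}\le\sqrt2$. Markov's inequality for the twentieth central moment and the subgaussian tail bound give

$$\frac1{m-1}\sum_{j\ne i}e^{\xi_j^2/80}\le2,\qquad\Big|\frac1{m-1}\sum_{j\ne i}\xi_j\Big|\le C\sqrt{\frac{\log m}m},$$

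except with probability $Cm^{-10}$. Fix a design for which these bounds hold for all of the at most $m^9$ triples $(i,v,v')$.

The empirical subgaussian norm and the absolute value of the empirical mean are seminorms in $v'$. So their bounds extend to all unit vectors $v'$, at the cost of a factor of two. For $v\in\mathcal N$ and all $x\in\mathbb R^r$, it follows that

$$\frac1{m-1}\sum_{j\ne i}e^{\sqrt n\,v^TX_i^TX_jx}\le\exp\Big(C\|x\|_2^2+C\|x\|_2\sqrt{\log m/m}\Big).$$

Condition on the tested index, active or inactive, being $i$. The interference is $g:=\sum_{j\le k:\,\pi_j\ne i}X_i^TX_{\pi_j}z_j$. Since $\|z\|_2\le1$ and $\sum_j\|z_j\|_2\le\sqrt m$, Proposition 2 gives

$$\mathbb E\,e^{t\sqrt n\,v^Tg}\le\exp\big(Ct^2+Ct\sqrt{\log m}\big)\qquad(t>0).$$

Take $t=\sqrt{\log m}$, and apply Markov's inequality and a union bound over $\mathcal N$. We get $\|g\|_2\le c_2\sqrt{\log m/n}$, except with probability $m^{-2}$. Both requirements of Definition 1 follow from the triangle inequality. ∎

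### C. Proof of Corollary 1

For (i), use Theorem 2 with $d=1$ and $b=\lceil k\alpha^{-1/r}\rceil$. The probability of missing a nonzero group is at most $r^2k/(m-k+1)\le1/100$.

For (ii), every design has $c_0\rho\ge c_0rk/n\ge\alpha^{(1-\eta)/r}$, so Theorem 1 applies. The parenthesis in (2) is at least

$$\big(1-(1-\tfrac1r)(1-\eta)\big)\log(1/\alpha)\ge\tfrac12\max\{\eta,1/r\}\log m .$$

Also $m^{-2}\le\alpha\le c_0^r\le e^{-r}$. Thus $r\le2\log m$, and Theorem 3 gives the upper bound. ∎

## V. Conclusions

In the range of Corollary 1, the self-noise floor is unavoidable for marginal tests until the sample size reaches order $rk\alpha^{-1/r}$, and beyond that point it can be removed entirely. No design and no marginal test reach this point with more than a constant-factor saving over a Bloom filter.

We have not optimized the constants. When $r$ grows and $n$ is just below the transition, the two bounds on $\epsilon_*$ in Corollary 1 differ by a factor of order $\sqrt r$. It also remains open whether sorting the groups by arbitrary scores can move the transition. Finally, the floor-free test relies on exact zeros, so Theorem 2 is specific to the noiseless model.

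## Appendix: Three Published Tools

**Proposition 1 (Multivariate Mecke Equation [15]).** *Let $\mathcal P$ be a Poisson process with finite intensity $\Lambda$. For measurable $g\ge0$,*

$$\mathbb E\sum g(x_1,\dots,x_s,\mathcal P)=\int\mathbb E\,g(x_1,\dots,x_s,\mathcal P+\{x_1,\dots,x_s\})\,d\Lambda^s,$$

*where the sum is over ordered $s$-tuples of distinct points of $\mathcal P$, counted with multiplicity.*

**Proposition 2 (Permanent Inequality [16]).** *For a uniformly random permutation $\pi$ of $[\![N]\!]$ and nonnegative functions $g_1,\dots,g_N$,*

$$\mathbb E\prod_{j=1}^Ng_j(\pi_j)\le\prod_{j=1}^N\Big(\frac1N\sum_{i=1}^Ng_j(i)^2\Big)^{1/2}.$$

**Proposition 3 (Matrix Rademacher Series [17]).** *For fixed $r\times r$ matrices $M_j$, independent uniform signs $\varepsilon_j$ and $t>0$,*

$$\Pr\Big(\Big\|\sum_j\varepsilon_jM_j\Big\|_2\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\sum_j\|M_j\|_2^2}\Big).$$

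## References

[1] W. U. Bajwa and D. G. Mixon, "Group model selection using marginal correlations: The good, the bad and the ugly," *Proc. Allerton Conf.*, 2012. arXiv:1210.2440.

[2] W. U. Bajwa and D. G. Mixon, "A multiple hypothesis testing approach to low-complexity subspace unmixing," arXiv:1408.1469.

[3] R. Calderbank, A. Thompson and Y. Xie, "On block coherence of frames," *Appl. Comput. Harmon. Anal.*, 2015. arXiv:1307.7544.

[4] A. K. Fletcher, S. Rangan and V. K. Goyal, "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Trans. Inf. Theory*, 2009.

[5] L. Ramesh, C. R. Murthy and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," *Proc. ISIT*, 2021. arXiv:2102.00235.

[6] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

[7] S. Sarvotham, D. Baron and R. G. Baraniuk, "Sudocodes: Fast measurement and reconstruction of sparse signals," *Proc. ISIT*, 2006.

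[8] H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, 2002.

[9] V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

[10] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *Proc. FOCS*, 2011.

[11] M. Dereziński, M. K. Warmuth and D. Hsu, "Unbiased estimators for random design regression," *J. Mach. Learn. Res.*, 2022. arXiv:1907.03411.

[12] M. Dereziński, F. Liang and M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," *Proc. NeurIPS*, 2020.

[13] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, 2004.

[14] X. Chen, F. Xu and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, 2010.

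[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017, Ch. 4.

[16] E. Carlen, E. H. Lieb and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, 2006.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
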